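# The minimax rate of the empirical discrete copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete copula of a probability array is its $\mathcal I$-projection onto the arrays with uniform margins. Under a support condition, its empirical version is known to be $\sqrt n$-consistent and asymptotically normal at each fixed array. This paper determines how far these properties can be made uniform. We fix a finite support carrying more than one copula array, and consider random sampling from the arrays on that support that lie within a fixed $\mathcal I$-divergence $\eta>0$ of their copula. The minimax $\ell_1$-risk has order $n^{-\min(1/2,\alpha)}$, where $\alpha$ is read off the edges of the polytope of copula arrays. The empirical copula array attains this rate, and its normal approximation is uniform if and only if $\alpha=1$. For an $r_1\times r_2$ table with full support, $\alpha=1/\gcd(r_1,r_2)$, and Yule's coefficient has the same minimax rate. For $d$ variables with $r$ levels each, full support and $\eta=1$, the sample size needed for accuracy $1/(16r)$ is doubly exponential in $r$ for every fixed $d\ge3$, and is $\exp\{d^{(1/2+o(1))(r-1)d}\}$ as $d\to\infty$.

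## 1 Introduction

Copulas describe dependence without reference to the margins. For continuous vectors this comes at little statistical cost: the rank-based empirical copula converges at rate $n^{-1/2}$, uniformly over all continuous distributions of a given dimension.

For discrete vectors, Geenens (2020) obtained a margin-free copula by rescaling the probability array until its margins are uniform. Kojadinovic and Martini (2024) developed inference for bivariate arrays without zeros. Geenens, Kojadinovic and Martini (2025), henceforth GKM, treated any dimension and any known finite support compatible with uniform margins. Their Theorem 4.1 gives the $\sqrt n$-asymptotic normality of the empirical copula array, and their Theorem 5.1 gives that of Yule's coefficient.

These theorems hold the distribution fixed as $n$ grows. Guarantees on risk or coverage at a given sample size need uniformity over a class of distributions. Some restriction on the class is unavoidable, since multiplying a row of a table by a tiny constant hides that row from the sample and leaves the copula unchanged. One might hope that keeping the array close to one with uniform margins is enough. We show that in general it is not, whatever the estimator, and we find the exact rate that replaces $n^{-1/2}$.

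The question is tied to the stability of matrix scaling near arrays with zeros. Sinkhorn (1972) proved that doubly stochastic scaling is continuous. Quantitative bounds, such as that of Duan, Lyu and Powell (2026, Theorem 2.1), have constants that diverge as entries vanish. Cominetti and San Martín (1994) and Weed (2018) studied entropically penalised linear programs, which correspond to entries vanishing as fixed powers of one parameter. Closest to our work, Malavolta, Nieuwboer, Ramachandran and Walter (2026, Lemma 3.1) exhibited an $r\times r$ matrix whose scaling moves like the $r$th root of one entry. For multiway arrays, Alon and Vu (1997), Kravtsov (2007) and Franks and Reichenbach (2021) found exponentially small quantities in the underlying polytopes. We know of no earlier sharp modulus of continuity, nor of any resulting minimax rate.

Our main contribution is Theorem 4.1, which gives the minimax rate for every support covered by the central limit theorem of GKM and shows that their estimator attains it. Section 2 illustrates the difficulty on a bivariate example. Section 3 defines the exponent $\alpha$ of a support and proves that it is the exact Hölder exponent of the copula array. Section 4 contains the minimax theorem and characterises the supports on which the normal approximation is uniform. Section 5 evaluates $\alpha$ for two-way tables with full support and bounds it for multiway ones. Section 6 concludes. All proofs are in Appendix A.

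## 2 A bivariate example

Let $\sigma$ be a cyclic permutation of $[r]=\{1,\dots,r\}$. Consider the $r\times r$ probability array proportional to $1$ on the diagonal, to $1$ on $r-1$ of the cells $(k,\sigma(k))$, to $\varepsilon$ on the last of those cells, and to $0$ elsewhere. Up to relabelling, this is the matrix of Malavolta et al. (2026).

An array with uniform margins on this support has a common value $(1-t)/r$ on the diagonal and a common value $t/r$ on the cycle. Rescaling rows and columns preserves the ratio between the product along the cycle and the product along the diagonal. The copula array therefore has
$$\frac{t}{1-t}=\varepsilon^{1/r}.$$

**Example 2.1.** Take $r=10$ and the cycle $1\to10\to2\to9\to3\to8\to4\to7\to5\to6\to1$. Yule's coefficient, the correlation between row and column indices under the copula array, is $\Upsilon=1-62t/33$. This gives $\Upsilon\approx0.62$ for $\varepsilon=10^{-6}$ and $\Upsilon\approx0.98$ for $\varepsilon=10^{-20}$.

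The two arrays have the same support and satisfy the assumptions of GKM. All their marginal probabilities lie between $0.05$ and $0.11$. Yet the laws of one million observations from them are within total variation distance $1/19$. A 95% confidence interval valid for both must then contain both values of $\Upsilon$ with probability at least $0.84$. □

The example leaves open whether worse arrays exist, whether any estimator matches the resulting lower bound, and what happens for other shapes, supports and dimensions.

## 3 Regularity of $d$-variate copula arrays

### 3.1 Probability arrays and $\mathcal I$-projections

Let $\mathcal R=[r_1]\times\dots\times[r_d]$ with all $r_\ell\ge2$. A *copula array* is a probability array on $\mathcal R$ whose $d$ univariate margins are uniform. For $T\subseteq\mathcal R$, let $\mathcal P(T)$ and $\Gamma(T)$ be the probability arrays and the copula arrays with support exactly $T$. We fix a set $\mathcal S\subseteq\mathcal R$ of $N$ cells. Throughout we assume the following, which is equivalent to Conditions 3.1–3.2 of GKM.

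**Condition 3.1.** *The set $\Gamma(\mathcal S)$ contains more than one array.*

Arrays are viewed as vectors of $\mathbb R^{\mathcal S}$. We write $\|\cdot\|$ for the $\ell_1$-norm and $x(T)=\sum_{j\in T}x_j$. Let $\overline\Gamma$ be the polytope of copula arrays supported within $\mathcal S$, and $\mathcal Z$ the space of arrays with null margins. The orthogonal complement of $\mathcal Z$ consists of the *additive* functions $i\mapsto\sum_\ell\phi_\ell(i_\ell)$.

With $\mathcal I(\gamma\|p)=\sum_j\gamma_j\log(\gamma_j/p_j)$, define
$$D(p)=\min_{\gamma\in\overline\Gamma}\mathcal I(\gamma\|p).$$
When $D(p)<\infty$, the minimiser $\gamma_p$ is unique and is called the copula array of $p$. We use two known facts.

* If $\Gamma(\operatorname{Supp}p)\ne\varnothing$, then $\gamma_p$ has the same support as $p$, and $\log(\gamma_p/p)$ is additive on it. This characterises $\gamma_p$ among copula arrays (Csiszár, 1975; GKM, Lemma 3.2).
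* On $\mathcal P(\mathcal S)$, the map $p\mapsto\gamma_p$ is continuously differentiable with Jacobian $K(\gamma_p)\operatorname{diag}^{-1}(p)$ (GKM, Proposition 3.3). Here the columns of $A$ form a basis of $\mathcal Z$ and
$$K(\gamma)=A\{A^\top\operatorname{diag}^{-1}(\gamma)A\}^{-1}A^\top.\tag{3.1}$$

Our statistical model is
$$\mathcal P_\eta=\{p\in\mathcal P(\mathcal S):D(p)\le\eta\},\qquad\eta\ge0.$$
These classes increase from $\Gamma(\mathcal S)$ to $\mathcal P(\mathcal S)$. By Pinsker's inequality, the margins of any $p\in\mathcal P_\eta$ are within $\sqrt{2\eta}$ of uniform in $\ell_1$.

**Lemma 3.1.** *The function $D$ is convex. The set $\{D<\infty\}$ is open in the simplex, and $D$ and $p\mapsto\gamma_p$ are continuous on it. The closure of $\mathcal P_\eta$ is $\{D\le\eta\}$.*

### 3.2 The exponent of a support

Two vertices $u,v$ of $\overline\Gamma$ are adjacent when the copula arrays supported within $\operatorname{Supp}u\cup\operatorname{Supp}v$ form exactly the segment $[u,v]$. Moving from $u$ towards $v$ fills some empty cells, in fixed proportions. The exponent is the smallest proportion that occurs.

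**Definition 3.1.** An *opening* is a triple $(u,v,i)$, where $u,v$ are adjacent vertices of $\overline\Gamma$ and $u_i=0<v_i$. Its *share* is
$$a=\frac{v_i}{v(\mathcal S\setminus\operatorname{Supp}u)}.$$
The *exponent* $\alpha=\alpha(\mathcal S)$ is the smallest share of an opening.

Openings exist under Condition 3.1. If every edge fills a single cell, then $\alpha=1$. Otherwise $\alpha\le1/2$.

**Example 3.1.** Take the $3\times3$ table with null diagonal, as in Example 3.1 of GKM. Then $\overline\Gamma$ is a segment whose endpoints are uniform on two disjoint sets of three cells. Thus $\alpha=1/3$, which accounts for the cube root in their closed-form copula array. □

**Lemma 3.2.** *Let $u$ be a vertex of $\overline\Gamma$, let $\gamma\in\overline\Gamma$, and suppose $u_i=0<\gamma_i$. Then there is an opening $(u,v,i)$ with $\operatorname{Supp}v\subseteq\operatorname{Supp}u\cup\operatorname{Supp}\gamma$.*

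### 3.3 Hölder continuity

A *circuit* is a non-zero element of $\mathcal Z$ with minimal support. Let $\chi\ge2$ be the largest value of $\|x\|/|x_j|$ over circuits $x$ and cells $j\in\operatorname{Supp}x$. The next lemma is a version of the boundedness of scaled projections (Stewart, 1989; Todd, 1990).

**Lemma 3.3.** *For $\gamma\in\Gamma(\mathcal S)$, the $i$th column of $K(\gamma)$ satisfies $\|K_i(\gamma)\|\le\chi\gamma_i$. Moreover, $K$ is Lipschitz on $\Gamma(\mathcal S)$.*

The sensitivity of $\gamma_p$ to the cell $i$ is thus at most $\chi\gamma_{p;i}/p_i$. The key step is to bound how much the projection can inflate one cell, whatever the sizes of the others. We use the convention $0^0=1$.

**Lemma 3.4.** *Let $0\le\eta\le\eta_0$. There is $C=C(\mathcal S,\eta_0)$ such that, for all $p\in\mathcal P_\eta$ and $i\in\mathcal S$,*
$$\gamma_{p;i}\le C\,(p_i+\eta^{1-\alpha}p_i^\alpha).$$

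**Proposition 3.1.** *Let $0\le\eta\le\eta_0$. There is $C=C(\mathcal S,\eta_0)$ such that, for all $p\in\mathcal P_\eta$ and all $q\in\mathcal P(\mathcal S)$,*
$$\|\gamma_q-\gamma_p\|\le C\Big\{\|q-p\|+\eta^{1-\alpha}\sum_{i\in\mathcal S}|q_i^\alpha-p_i^\alpha|\Big\}.\tag{3.2}$$

In particular, $p\mapsto\gamma_p$ is $\alpha$-Hölder on $\mathcal P_\eta$. That property alone would give only the rate $n^{-\alpha/2}$, so the cellwise form of (3.2) matters.

For the converse, take an opening $(u,v,i)$ with share $a$, and set
$$T=\operatorname{Supp}u,\qquad O=\operatorname{Supp}v\setminus T,\qquad\Delta=(v-u)/v(O).$$
Let $\Lambda$ be any number with
$$\Lambda\ge\Big(\sum_{j\in T}|\Delta_j|\Big)\max_{j\in T}\frac{|\Delta_j|}{u_j}.\tag{3.3}$$
For $0<b\le1/(2\Lambda)$ and $0\le\varepsilon\le b$, define
$$p^\varepsilon=\frac{u+\varepsilon\Delta+b\,\Delta\,\mathbf 1_{O\setminus\{i\}}}{1+b(1-a)}.\tag{3.4}$$
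The array $p^0$ charges every cell needed to move along the edge except the cell $i$.

**Proposition 3.2.** *The $p^\varepsilon$ are probability arrays whose margins do not depend on $\varepsilon$. They satisfy $D(p^\varepsilon)\le b$ and $\|p^\varepsilon-p^0\|\le2\Lambda\varepsilon$. Their copula arrays are $\gamma_{p^\varepsilon}=u+t\Delta$, where*
$$\tfrac12\,\varepsilon^ab^{1-a}\le t\le2\,\varepsilon^ab^{1-a}.$$

With Lemma 3.1, this shows that no Hölder exponent larger than $\alpha$ is valid on $\mathcal P_\eta$ when $\eta>0$.

## 4 The risk of the empirical discrete copula

Let $\bar p_n$ be the array of frequencies of an i.i.d. sample of size $n$ from $p$. The empirical copula array of GKM is
$$\widehat\gamma_n=\gamma_{\widehat p_n},\qquad\widehat p_{n;i}=\frac{n\bar p_{n;i}+1/N}{n+1}\quad(i\in\mathcal S).$$
We compare it with all estimators $\widetilde\gamma_n$ through the minimax risk
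$$R_n(\eta)=\inf_{\widetilde\gamma_n}\sup_{p\in\mathcal P_\eta}\mathbb E_p\|\widetilde\gamma_n-\gamma_p\|.$$

**Theorem 4.1.** *Assume Condition 3.1, and let $\psi_n(\eta)=n^{-1/2}+\eta^{1-\alpha}n^{-\alpha}$. For every $\eta_0<\infty$ there are constants $c,C>0$, depending only on $\mathcal S$ and $\eta_0$, such that for all $n\ge1$ and $0\le\eta\le\eta_0$,*
$$c\,\psi_n(\eta)\le R_n(\eta)\le\sup_{p\in\mathcal P_\eta}\mathbb E_p\|\widehat\gamma_n-\gamma_p\|\le C\,\psi_n(\eta).$$
*The lower bound also holds for estimators that are given the exact margins of $p$.*

The rate is therefore $n^{-1/2}$ for exactly uniform margins, and $n^{-\min(1/2,\alpha)}$ for every fixed $\eta>0$. The estimator $\widehat\gamma_n$ attains it without knowledge of $\eta$.

**Remark 4.1.** By Lemma 3.1, the upper bound extends to the closed class $\{D\le\eta\}$. With $\mathcal S=\mathcal R$, this covers arrays with unknown zeros. It includes those whose projection loses part of their support, which is case $(a)$ of Remark 2.2 in GKM. □

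GKM identify the limiting covariance of $\sqrt n(\widehat\gamma_n-\gamma_p)$, which in our notation is
$$\Sigma(p)=K(\gamma_p)\operatorname{diag}^{-1}(p)K(\gamma_p).$$
Let $\beta_n(p)$ be the bounded Lipschitz distance between the law of $\sqrt n(\widehat\gamma_n-\gamma_p)$ under $p$ and $\mathcal N(0,\Sigma(p))$.

**Theorem 4.2.** *Assume Condition 3.1 and fix $\eta>0$. Then $\sup_{p\in\mathcal P_\eta}\beta_n(p)\to0$ if and only if $\alpha=1$.*

**Remark 4.2.** Neither theorem contradicts the pointwise results of GKM. The arrays responsible for the slow rates depend on $n$, and have a cell of probability $O(1/n)$. □

## 5 Applications

### 5.1 Two-way tables and Yule's coefficient

**Theorem 5.1.** *Let $\mathcal S=[r_1]\times[r_2]$ and $g=\gcd(r_1,r_2)$.*

*(a) The exponent is $\alpha=1/g$.*

*(b) For $0\le\eta\le\eta_0$, the minimax absolute error for Yule's coefficient $\Upsilon(\gamma_p)$ over $\mathcal P_\eta$ has order*
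$$n^{-1/2}+\eta^{1-1/g}n^{-1/g},$$
*with constants depending only on $r_1,r_2,\eta_0$. The empirical coefficient $\Upsilon(\widehat\gamma_n)$ attains this order.*

For fixed $\eta>0$ there are thus three regimes.

| $\gcd(r_1,r_2)$ | Minimax rate | Uniform normal approximation for $\widehat\gamma_n$ |
|---|---|---|
| $1$ | $n^{-1/2}$ | yes |
| $2$ | $n^{-1/2}$ | no |
| $g\ge3$ | $n^{-1/g}$ | no |

For example, the rate is $n^{-1/5}$ for a $5\times5$ table and $n^{-1/2}$ for a $5\times6$ table. The first regime reflects the classical non-degeneracy of the polytope for coprime sides (Klee and Witzgall, 1968).

### 5.2 Multiway tables

With three or more variables the exponent can be far smaller, and coprime sides no longer prevent this.

**Theorem 5.2.** *Let $\mathcal S=\mathcal R$ and $d\ge3$.*

*(a) If three of the variables have at least $r\ge5$ levels, then $\alpha\le2^{-\lfloor r/5\rfloor}$.*

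*(b) Suppose $r_1=\dots=r_d=r$, and let $n^*$ be the smallest $n$ with $R_n(1)\le1/(16r)$. For fixed $d$ and $r\to\infty$, both $\log(1/\alpha)$ and $\log\log n^*$ have exact order $r$. As $d\to\infty$, uniformly in $r\ge2$,*
$$\log(1/\alpha)\sim\log\log n^*\sim\tfrac12(r-1)\,d\log d.$$

By comparison, $\mathbb E\|\bar p_n-p\|\le\sqrt{r^d/n}$, so $256\,r^{d+2}$ observations estimate the whole array $p$ to the same accuracy. For $d$ binary variables, the distribution takes $O(2^d)$ observations, whereas its copula takes $\exp\{d^{(1/2+o(1))d}\}$ in the worst case over $\mathcal P_1$.

**Remark 5.1.** The proof of (a) uses repeated doubling, in the spirit of the constructions of Kravtsov (2007) and Franks and Reichenbach (2021). The proof of (b) chains $r-1$ copies of an ill-conditioned matrix of Alon and Vu (1997). □

## 6 Conclusion

Over the classes $\mathcal P_\eta$, the empirical discrete copula cannot be improved in rate. For fixed $\eta>0$, its $\sqrt n$-consistency is uniform exactly when $\alpha\ge1/2$, and its normal approximation is uniform exactly when $\alpha=1$. On other supports, uniform versions of these properties need further assumptions, such as a lower bound on the cell probabilities.

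We have not determined the constant in $\log(1/\alpha)\asymp r$ for three-way tables, nor classified the multiway shapes with $\alpha\ge1/2$. The constants in Theorem 4.1 have not been optimised.

## A Proofs

Let $m$ be the smallest positive entry of a vertex of $\overline\Gamma$, so that $\alpha\ge m$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal S$ and $\eta_0$ and may change from line to line.

### Proof of Lemma 3.1

The divergence $\mathcal I$ is jointly convex and lower semicontinuous, and $\overline\Gamma$ is compact and convex. Hence $D$ is convex and lower semicontinuous.

Suppose $D(p)<\infty$ and $p^{(k)}\to p$. Then $D(p^{(k)})\le\mathcal I(\gamma_p\|p^{(k)})\to D(p)$, which gives openness and the continuity of $D$. By lower semicontinuity, any limit point of $\gamma_{p^{(k)}}$ minimises $\mathcal I(\cdot\|p)$, and so equals $\gamma_p$.

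Finally, $\{D\le\eta\}$ is closed. By convexity, mixing any of its elements with an arbitrarily small weight of an element of $\Gamma(\mathcal S)$ gives an element of $\mathcal P_\eta$. □

### Proof of Lemma 3.2

The copula arrays supported within $\operatorname{Supp}u\cup\operatorname{Supp}\gamma$ form a face of $\overline\Gamma$. Its vertex $u$ does not maximise the linear function $x\mapsto x_i$ on that face. So the function increases along some edge of the face that leaves $u$. Take for $v$ the other endpoint of that edge. □

### Proof of Lemma 3.3

Write $K=K(\gamma)$ and $G=\operatorname{diag}(\gamma)$. By (3.1), $K$ is symmetric, its columns lie in $\mathcal Z$, and $KG^{-1}x=x$ for $x\in\mathcal Z$. That is,
$$\sum_jx_jK_{ji}/\gamma_j=x_i\qquad(x\in\mathcal Z).\tag{A.1}$$
Taking $x=K_i$ gives $\sum_jK_{ji}^2/\gamma_j=K_{ii}$, so $0\le K_{ii}\le\gamma_i$.

Every element of $\mathcal Z$ is a sum of circuits whose non-zero entries have the same signs as its own (Rockafellar, 1969). Write $K_i=\sum_kx^k$ in this way. By (A.1), $x^k_i>0$ for each $k$. Therefore
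$$\|K_i\|=\sum_k\|x^k\|\le\chi\sum_kx_i^k=\chi K_{ii}\le\chi\gamma_i.$$

In particular, $KG^{-1}$ is bounded on $\Gamma(\mathcal S)$. For a second array $\gamma'$ we have $K'G^{-1}K=K'$ and $K'G'^{-1}K=K$. Hence
$$K'-K=(K'G'^{-1})(G'-G)(KG^{-1})^\top,$$
which proves the Lipschitz property. □

### Proof of Lemma 3.4

If $\eta=0$ then $\gamma_p=p$. So assume $\eta>0$ and, without loss of generality, $\eta_0\ge1$. Put $\gamma=\gamma_p$ and $h=\log(\gamma/p)$. Since $h$ is additive,
$$\langle h,x\rangle=\langle h,\gamma\rangle=D(p)\le\eta_0\qquad\text{for all }x\in\overline\Gamma.\tag{A.2}$$
Also $\sum_j(\sqrt{\gamma_j}-\sqrt{p_j})^2\le\mathcal I(\gamma\|p)\le\eta$, so
$$p_j\le2\gamma_j+2\eta\qquad\text{for all }j.\tag{A.3}$$

By Carathéodory's theorem, $\gamma$ is a convex combination of at most $N$ vertices. Call one of them *heavy* if its weight is at least $\eta/(N\eta_0)$. There is at least one heavy vertex, say $u$. Let $T$ be the union of the supports of the heavy vertices.

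On $T$ we have $\gamma_j\ge m\eta/(N\eta_0)$, and off $T$ we have $\gamma_j\le\eta$. By (A.3),
$$h_j\ge-C\quad(j\in T),\qquad p_j\le4\eta\quad(j\notin T).\tag{A.4}$$

*Case $i\in T$.* Apply (A.2) to a heavy vertex $x$ with $x_i>0$. By (A.4), $x_ih_i\le\eta_0+C$. As $x_i\ge m$, this gives $\gamma_i\le Cp_i$.

*Case $i\notin T$.* Some vertex $x$ of the decomposition, with weight $\lambda$, satisfies $\lambda x_i\ge\gamma_i/N$. Then $\gamma_j\ge m\gamma_i/N$ on $\operatorname{Supp}x$. Lemma 3.2 gives an opening $(u,v,i)$ with $\operatorname{Supp}v\subseteq T\cup\operatorname{Supp}x$.

For $j\notin T$, put $w_j=v_j/v(\mathcal S\setminus T)$. These weights sum to one and vanish outside $\operatorname{Supp}x$. Since $T\supseteq\operatorname{Supp}u$, we have $w_i\ge\alpha$. Apply (A.2) to $v$, and use (A.4) and $v(\mathcal S\setminus T)\ge m$:
$$C\ge\sum_{j\notin T}w_jh_j\ge\log(m\gamma_i/N)-w_i\log p_i-(1-w_i)\log(4\eta).$$
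As $p_i\le4\eta$ and $w_i\ge\alpha$, we conclude that
$$\gamma_i\le Cp_i^{w_i}(4\eta)^{1-w_i}\le Cp_i^\alpha(4\eta)^{1-\alpha}.\qquad\square$$

### Proof of Proposition 3.1

Let $\delta=\|q-p\|>0$ and $p(t)=p+t(q-p)$, and define
$$\Phi(t)=\int_0^t\sum_i\frac{\gamma_{p(s);i}}{p_i(s)}\,|q_i-p_i|\,ds.$$
The derivative of $\gamma_{p(t)}$ lies in $\mathcal Z$, so it is orthogonal to $1+\log\{\gamma_{p(t)}/p(t)\}$. Hence
$$\frac{d}{dt}D(p(t))=-\sum_i\frac{\gamma_{p(t);i}}{p_i(t)}(q_i-p_i).$$
Together with Lemma 3.3, this yields
$$\|\gamma_{p(t)}-\gamma_p\|\le\chi\Phi(t),\qquad D(p(t))\le D(p)+\Phi(t).\tag{A.5}$$

Let $M\ge1$ be a constant chosen below. If $\delta>1/M$, then (3.2) holds with $C=2M$. Otherwise set $\eta'=2\eta+M\delta\le2\eta_0+1$, and let $\tau$ be the largest $t\le1$ such that $D(p(s))\le\eta'$ for all $s\le t$.

Write $Q=\sum_i|q_i^\alpha-p_i^\alpha|$, so that $Q\le N\delta^\alpha$. Each $p_i(s)$ is monotone in $s$. Integrating Lemma 3.4 therefore gives
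$$\Phi(\tau)\le C_1(\delta+\eta'^{\,1-\alpha}Q)\le C_1\eta'(M^{-1}+NM^{-\alpha}),$$
where $C_1$ does not depend on $M$. Choose $M$ so that the right-hand side is less than $\eta'/2$. Then $D(p(\tau))<\eta'$ by (A.5), and continuity forces $\tau=1$.

Finally, $\eta'^{\,1-\alpha}Q\le2\eta^{1-\alpha}Q+MN\delta$. Now (3.2) follows from (A.5). □

### Proof of Proposition 3.2

We have $\Delta(O)=1$, $\Delta(T)=-1$ and $\Delta_i=a$. Both factors in (3.3) are therefore at least one, and so each is at most $\Lambda$. It follows that $2\le\|\Delta\|\le2\Lambda$, and that $\varepsilon|\Delta_j|\le u_j/2$ on $T$.

Thus $u+\varepsilon\Delta$ is a copula array, and it is at most $(1+b)p^\varepsilon$ entrywise. This gives $D(p^\varepsilon)\le\log(1+b)\le b$. The claims on the total mass, the margins and $\|p^\varepsilon-p^0\|$ follow from (3.4).

The copula array of $p^\varepsilon$ is supported within $T\cup O$, so it equals $u+t\Delta$ for some $t\ge0$. If $\varepsilon=0$, it vanishes at $i$, and $t=0$.

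If $\varepsilon>0$, it has support $T\cup O$, and $\log(\gamma_{p^\varepsilon}/p^\varepsilon)$ is orthogonal to $\Delta$. Hence $t$ is the zero of the strictly increasing function
$$f(t)=\log\frac{t}{\varepsilon^a(b+\varepsilon)^{1-a}}+\sum_{j\in T}\Delta_j\log\frac{u_j+t\Delta_j}{u_j+\varepsilon\Delta_j}.$$
Put $s=\varepsilon^ab^{1-a}\in[\varepsilon,b]$. The sum is non-negative for $t\ge\varepsilon$, so the zero is at most $\varepsilon^a(b+\varepsilon)^{1-a}\le2s$.

For the lower bound, note that $\Delta_j\log(1+\varepsilon\Delta_j/u_j)\ge0$, and that $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. At $t=s/2$ the sum is therefore at most
$$s\sum_{j\in T}\Delta_j^2/u_j\le s\Lambda\le1/2.$$
So $f(s/2)\le1/2-\log2<0$, and the zero exceeds $s/2$. □

### Proof of Theorem 4.1

*Upper bound.* By the Cauchy–Schwarz inequality,
$$\mathbb E\|\widehat p_n-p\|\le\sqrt{N/n}+2/(n+1)\le2\sqrt{N/n}.\tag{A.6}$$
For each cell, $\mathbb E(\sqrt{\bar p_{n;i}}-\sqrt{p_i})^2\le\operatorname{Var}(\bar p_{n;i})/p_i\le1/n$. Also $(\sqrt{\widehat p_{n;i}}-\sqrt{\bar p_{n;i}})^2\le|\widehat p_{n;i}-\bar p_{n;i}|\le1/n$. Hence $\mathbb E(\sqrt{\widehat p_{n;i}}-\sqrt{p_i})^2\le4/n$.

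If $\alpha\le1/2$, the inequality $|x^{2\alpha}-y^{2\alpha}|\le|x-y|^{2\alpha}$ and Jensen's inequality give
$$\mathbb E|\widehat p_{n;i}^{\,\alpha}-p_i^\alpha|\le(4/n)^\alpha.$$
Taking expectations in (3.2) with $q=\widehat p_n$ proves the upper bound. If $\alpha=1$, it follows directly from (3.2) and (A.6).

*Lower bound.* We use Le Cam's two-point inequality: if the sample laws under two arrays are within total variation distance $1/2$, then any estimator has, at one of them, risk at least a quarter of the distance between the two targets.

Fix $\gamma^*\in\Gamma(\mathcal S)$ and a non-zero $x\in\mathcal Z$. For small $c$, both $\gamma^*$ and $\gamma^*+cx/\sqrt n$ lie in $\mathcal P_0$. The divergence between their sample laws is at most $c^2\sum_jx_j^2/\gamma_j^*$. Pinsker's inequality then gives a lower bound of order $n^{-1/2}$. This suffices when $\eta<1/n$.

When $\eta\ge1/n$, let $\eta_1=\min(\eta,1)$. For any opening with share $a$, apply Proposition 3.2 with
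$$b=\frac{\eta_1}{2\Lambda},\qquad\varepsilon=\frac1{2\Lambda n}.\tag{A.7}$$
The sample laws under $p^0$ and $p^\varepsilon$ are within total variation distance $n\Lambda\varepsilon=1/2$. Their copula arrays are at distance $t\|\Delta\|\ge\varepsilon^ab^{1-a}$.

Mix both arrays with the same weight $\zeta>0$ of $\gamma^*$. The mixtures lie in $\mathcal P_\eta$ and satisfy the same total variation bound. Letting $\zeta\to0$ and using Lemma 3.1, we obtain
$$R_n(\eta)\ge\frac{\eta_1^{1-a}\,n^{-a}}{8\Lambda}.\tag{A.8}$$
Take $a=\alpha$ to finish. In both constructions the two arrays have identical margins, so the bounds persist when the margins are revealed. □

### Proof of Theorem 4.2

*Suppose $\alpha=1$.* By compactness, it suffices to show that $\beta_n(p^{(n)})\to0$ along any subsequence for which $p^{(n)}\in\mathcal P_\eta$, $p^{(n)}\to p$ and $K(\gamma_{p^{(n)}})\to K^*$. Let $U=\operatorname{Supp}p$, and let $q(t)=p^{(n)}+t(\widehat p_n-p^{(n)})$. Then
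$$\sqrt n(\widehat\gamma_n-\gamma_{p^{(n)}})=\sum_i\sqrt n(\widehat p_{n;i}-p_i^{(n)})\int_0^1\frac{K_i(\gamma_{q(t)})}{q_i(t)}\,dt.$$
By Lemma 3.1, the whole segment lies in $\mathcal P_{\eta+1}$ with probability tending to one. On that class, Lemmas 3.3 and 3.4 give
$$\|K_i(\gamma_q)\|\le Cq_i.\tag{A.9}$$

For $i\notin U$, the integrand is thus bounded, while $\sqrt n(\widehat p_{n;i}-p_i^{(n)})\to0$ in probability. For $i\in U$, Lemmas 3.1 and 3.3 show that the integrand converges in probability to $K_i^*/p_i$, uniformly in $t$.

By (A.9), $K_i^*=0$ for $i\notin U$. Since $K^*\mathbf 1=0$, it follows that $\sum_{i\in U}K_i^*=0$. Lindeberg's theorem now gives a centred normal limit with covariance
$$\sum_{i\in U}K_i^*K_i^{*\top}/p_i.$$
By (A.9) again, this matrix is also the limit of $\Sigma(p^{(n)})$. Hence $\beta_n(p^{(n)})\to0$.

*Suppose $\alpha\le1/2$.* Constants may now depend on $\eta$. Take an opening $(u,v,i)$ with share $\alpha$, and let $p$ be the array $p^\varepsilon$ given by (A.7), mixed with a sufficiently small weight of $\gamma^*$. Write $\gamma=\gamma_p$. By Proposition 3.2 and Lemma 3.1, $p\in\mathcal P_\eta$ and, as $n\to\infty$,
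$$p_i\asymp1/n,\qquad\gamma_j\asymp n^{-\alpha}\ \ (j\in O),\qquad\gamma_j\asymp1\ \ (j\in T).$$

The Cauchy–Schwarz inequality in (A.1) gives $\Delta_i^2\le K_{ii}\sum_j\Delta_j^2/\gamma_j$. So $K_{ii}\ge cn^{-\alpha}$, and
$$\Sigma_{ii}(p)^{1/2}\ge K_{ii}/\sqrt{p_i}\ge cn^{1/2-\alpha}.$$
Put $z_n=\sqrt n\,\gamma_i\le Cn^{1/2-\alpha}$. Since $\alpha\le1/2$, the ratio $(z_n+1)/\Sigma_{ii}(p)^{1/2}$ is bounded.

Consider the bounded Lipschitz function $x\mapsto\min\{1,(-z_n-x_i)_+\}$. Its expectation under $\mathcal N(0,\Sigma(p))$ stays away from zero. It vanishes at $\sqrt n(\widehat\gamma_n-\gamma)$, because $\widehat\gamma_{n;i}\ge0$. Hence $\sup_{\mathcal P_\eta}\beta_n$ does not tend to zero. □

### Proof of Theorem 5.1

*(a)* Take an opening $(u,v,i)$, with $T$ and $O$ as in Section 3.3. View $T$ as the edge set of a bipartite graph on the rows and columns. A connected component with $k_1$ rows and $k_2$ columns has $u$-mass $k_1/r_1=k_2/r_2$. This is a positive multiple of $1/g$, so there are at most $g$ components.

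Regard each cell $j\in O$ as an arc of weight $v_j$ from the component of its row to the component of its column. The array $v$ gives the rows of a component the same total mass as its columns. Incoming and outgoing weights therefore balance, and $O$ contains a simple directed cycle $O'$, possibly a loop. We have $|O'|\le g$.

In each component, the row sums and the column sums of $\mathbf 1_{O'}$ have the same total. They can therefore be cancelled by signed entries on a spanning tree of the component. This gives $x\in\mathcal Z$ equal to $\mathbf 1_{O'}$ outside $T$. For small $t>0$, the copula array $u+tx$ is supported within $T\cup O$, so it lies on $[u,v]$. Thus $v-u$ is proportional to $x$, and the share is $1/|O'|\ge1/g$.

This settles the case $g=1$. For $g\ge2$, divide the rows into $g$ equal consecutive groups, and likewise the columns. Let $u$ be a vertex supported within the diagonal blocks. Let $\gamma$ be uniform on the blocks $(k,k+1)$, with indices modulo $g$, and let $i\in\operatorname{Supp}\gamma$. Lemma 3.2 gives an opening $(u,v,i)$ with $v$ supported within these $2g$ blocks. Uniform margins force $v$ to give equal mass to the $g$ blocks $(k,k+1)$. The share is then at most $1/g$.

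*(b)* The coefficient $\Upsilon$ is a non-constant affine function of the copula array. The upper bound follows from Theorem 4.1. The lower bound $n^{-1/2}$ follows from its proof, with $x\in\mathcal Z$ chosen so that $\Upsilon$ varies along $x$.

It remains to treat $g\ge2$ and $\eta\ge1/n$. In the $g\times g$ table, let $u$ be uniform on the diagonal and $v$ uniform on the cells $(k,k+1)$. These vertices are adjacent, with share $1/g$. Form $p^0$ and $p^\varepsilon$ as in (A.7).

Let $B$ be the map that spreads each entry of a $g\times g$ array uniformly over the corresponding block. It preserves uniform margins, divergences and total variation. It commutes with the projection of $p^\varepsilon$, by the additive characterisation when $\varepsilon>0$ and by continuity when $\varepsilon=0$. The Yule coefficients of $Bp^\varepsilon$ and $Bp^0$ therefore differ by $t\{\Upsilon(Bv)-\Upsilon(Bu)\}$, where $t\ge c\,\eta^{1-1/g}n^{-1/g}$.

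By the rearrangement inequality, $\Upsilon(Bv)<\Upsilon(Bu)$. The two-point argument leading to (A.8) completes the proof. □

### Proof of Theorem 5.2

We first give a way to produce openings with small shares.

**Lemma A.1.** *Let $\mathcal S=\mathcal R$ and $\Gamma(T)\ne\varnothing$. Suppose that the additive functions vanishing on $T$ are exactly the multiples of some $\phi$, with $\phi_j=-1$ and $\phi_i>0$ for two cells $i,j$. Then every vertex $u$ supported within $T$ has an opening $(u,v,i)$ with share at most $1/\phi_i$.*

*Proof.* The orthogonal complement of $\mathcal Z+\mathbb R^T$ is spanned by $\phi$. The array $e_i+\phi_ie_j$ is orthogonal to $\phi$, so it agrees outside $T$ with an element of $\mathcal Z$. Adding a small multiple of that element to an array of $\Gamma(T)$ gives a copula array with support $T\cup\{i,j\}$.

Lemma 3.2 yields an opening $(u,v,i)$ with $v$ supported within $T\cup\{i,j\}$. Since $\langle\phi,v\rangle=\langle\phi,u\rangle=0$, we have $v_j=\phi_iv_i$. □

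When all $r_\ell=r$, a *transversal* is a set of $r$ cells using each level of each variable once. The uniform array on a transversal is a vertex of $\overline\Gamma$.

**Step 1: three variables.** Assume first that $d=3$. We may take $r=\min_\ell r_\ell$. Let $k=\lfloor r/5\rfloor$ and $V=\{\pm1,\pm2,\pm4,\dots,\pm2^{k-1}\}$.

For variable $\ell$, give each score in $V$ to $\lceil r_\ell/r\rceil$ of its levels, and give the score $0$ to the rest. Each non-zero score occupies a proportion $\mu_\ell\in[1/r,2/r)$ of the levels, so some levels do have score $0$. The $\mu_\ell$ satisfy the strict triangle inequalities. One of them equals $1/r$, so $k(\mu_1+\mu_2+\mu_3)<1$.

Let $T$ consist of the cells whose triple of scores is of one of the following types:

1. $(y,y,-2y)$, with $y,2y\in V$;
2. a permutation of $(y,-y,0)$, with $y\in V$;
3. $(0,0,0)$.

We check that $\Gamma(T)\ne\varnothing$. Give a small mass $\zeta>0$ to each triple of type 1. For variable $\ell$ and score $y\in V$, the mass still to be placed is $\mu_\ell(y)=\mu_\ell(-y)\in\{\mu_\ell,\mu_\ell-\zeta\}$. To the triple with $y,-y,0$ in positions $\ell,\ell',\ell''$, give the mass
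$$\tfrac12\{\mu_\ell(y)+\mu_{\ell'}(y)-\mu_{\ell''}(y)\}.$$
Every non-zero score of variable $\ell$ now has mass $\mu_\ell$. For small $\zeta$ these masses are positive, and their total is close to $k(\mu_1+\mu_2+\mu_3)<1$. Put the remainder on $(0,0,0)$. Spreading the mass of each triple uniformly over its cells gives an array of $\Gamma(T)$.

Let $\psi=\psi_1+\psi_2+\psi_3$ be additive and vanish on $T$. Each $\psi_\ell$ depends only on the score, and we may normalise so that $\psi_\ell(0)=0$. Type 2 gives $\psi_\ell(y)=-\psi_{\ell'}(-y)$ for $\ell\ne\ell'$, so the three functions are equal and odd. Type 1 then gives $\psi_\ell(2y)=2\psi_\ell(y)$. Hence $\psi$ is a multiple of the sum $\phi$ of the three scores.

The function $\phi$ vanishes on $T$ and takes the values $-1$ and $2^k$. Lemma A.1 gives a share at most $2^{-k}$. For $d>3$, the same argument applies to $T\times[r_4]\times\dots\times[r_d]$. This proves (a).

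When all $r_\ell=r$, this support contains a transversal. For each positive $y\in V$, take cells with scores $(y,-y,0)$, $(0,y,-y)$ and $(-y,0,y)$. These use $k\le r-2k$ levels of score $0$ in each variable. Match the remaining levels by cells of type 3, and match the levels of any further variables arbitrarily.

**Step 2: many variables.** Let all $r_\ell=r$. Alon and Vu (1997) proved that the largest absolute value of an entry of the inverse of an invertible $k\times k$ zero–one matrix is $k^{(1/2+o(1))k}$. Take an extremal matrix $W$ of order $d-2$. Some column $W^{-1}e_j$ then has an entry of absolute value $\rho=d^{(1/2+o(1))d}$.

Consider the following equations in $z\in\mathbb R^d$:
$$W(z_1,\dots,z_{d-2})^\top+z_{d-1}e_j=0,\qquad z_1+\dots+z_d=0.$$
They have the form $\sum_{\ell\in E}z_\ell=0$, with $E$ ranging over a family $\mathcal E$ that contains $[d]$. Their solutions form a line. After permuting coordinates, this line is spanned by a vector $z$ with $|z_1|=1$ and $|z_2|=\rho$.

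For odd $k$, put $z^k=z$, $\mathcal E_k=\mathcal E$ and $\ell_k=2$. For even $k$, obtain $z^k$ and $\mathcal E_k$ by exchanging coordinates 1 and 2, and put $\ell_k=1$. Thus $|z^k_{\ell_k}|=\rho$ and $|z^{k+1}_{\ell_k}|=1$.

For distinct levels $k,k'$ and $E\subseteq[d]$, let $P(k,k',E)$ be the pair of cells obtained from $(k,\dots,k)$ and $(k',\dots,k')$ by exchanging their coordinates in $E$. Let $T$ be the union of the pairs
$$P(k,k+1,E)\quad(k\le r-1,\ E\in\mathcal E_k),\qquad P(k,k+2,\{\ell_k\})\quad(k\le r-2).$$
Since $[d]\in\mathcal E_k$, the set $T$ contains the diagonal. Each pair forms a transversal with the other $r-2$ diagonal cells. Averaging over these transversals shows that $\Gamma(T)\ne\varnothing$.

An additive function $\psi$ is freely and uniquely specified by $\psi(1,\dots,1)$ and the increments $y^k_\ell=\psi_\ell(k+1)-\psi_\ell(k)$. If it vanishes on the diagonal, its values on $P(k,k',E)$ are
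$$\pm\sum_{\ell\in E}\{\psi_\ell(k')-\psi_\ell(k)\}.$$
So $\psi$ vanishes on $T$ if and only if $\psi(1,\dots,1)=0$, each $y^k$ equals $c_kz^k$ for a scalar $c_k$, and
$$c_kz^k_{\ell_k}+c_{k+1}z^{k+1}_{\ell_k}=0\qquad(k\le r-2).$$
These functions form a line, and $|c_{k+1}|=\rho|c_k|$.

The solution with $c_1=1$ takes the values $\pm1$ on $P(1,2,\{1\})$ and $\pm\rho^{r-1}$ on $P(r-1,r,\{\ell_{r-1}\})$. Lemma A.1 gives an opening from the diagonal transversal with share at most $\rho^{-(r-1)}$.

**Step 3: lower bounds in (b).** Steps 1 and 2 give openings in which $u$ is uniform on a transversal. Each slice $\{i_1=k\}$ contains exactly one cell of $\operatorname{Supp}u$, and $\Delta$ sums to zero on that slice. So $\Delta\le0$ on $\operatorname{Supp}u$, where it sums to $-1$. We may therefore take $\Lambda=r$ in (3.3).

By (A.8), $R_n(1)\ge n^{-a}/(8r)$, and hence $n^*\ge2^{1/a}$. Also $1/\alpha\ge1/a$. We can have $1/a\ge2^{\lfloor r/5\rfloor}$ by Step 1 (for $r\ge5$), and $1/a\ge\rho^{r-1}$ by Step 2. This gives the lower bounds in both regimes.

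**Step 4: upper bounds in (b).** The zero–one matrix that maps an array to its margins has rank $\kappa=1+d(r-1)$, and each of its columns contains $d$ ones. By Hadamard's inequality, its minors are at most $H=d^{\kappa/2}$ in absolute value.

By Cramer's rule, the entries of a vertex are integers divided by $r$ times a minor. A circuit has at most $\kappa+1$ non-zero entries, and these are proportional to minors. Therefore
$$1/\alpha\le1/m\le rH,\qquad\chi\le(\kappa+1)H.\tag{A.10}$$

To bound $n^*$ we need a cruder version of Lemma 3.4 with explicit constants. We obtain it by a vertex decomposition similar to that of Weed (2018). Let $q\in\mathcal P(\mathcal S)$, and write $\gamma_q$ as a mixture of at most $N$ vertices. One of them, $x$ with weight $\lambda$, has $\lambda x_i\ge\gamma_{q;i}/N$. As in (A.2),
$$D(q)=\sum_jx_j\log\frac{\gamma_{q;j}}{q_j}\ge\sum_jx_j\log\frac{\lambda x_j}{q_j}\ge\log\lambda-\log N+m\log\frac1{q_i}.$$
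Thus $\gamma_{q;i}\le N^2e^{D(q)}q_i^m$.

Now let $p\in\mathcal P_1$, $q\in\mathcal P(\mathcal S)$ and $\delta=\|q-p\|$. As long as $D\le2$ along the segment from $p$ to $q$, the integral in (A.5) is at most
$$F=e^2N^3\delta^m/m.$$
If $F<1$, then (A.5) keeps $D$ below $2$ on the whole segment, and $\|\gamma_q-\gamma_p\|\le\chi F$. If $F\ge1$, the same inequality holds because $\chi\ge2$. By (A.6) and Jensen's inequality,
$$R_n(1)\le\frac{e^2N^3\chi}{m}\Big(\frac{4N}{n}\Big)^{m/2}.$$
Using (A.10) and $N=r^d\le H^2$, we get
$$\log n^*\le\log(8N)+\frac2m\log\frac{16\,r\,e^2N^3\chi}{m}\le C_0\,rH\log H$$
for an absolute constant $C_0$.

Hence $\log(1/\alpha)$ and $\log\log n^*$ are both at most $(1+o(1))\log H$ in either regime. Since $\log H=\tfrac12\{1+d(r-1)\}\log d$, these bounds and Step 3 prove (b). □
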